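\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Heavy-Tail Boundary for Studentized\\ m-out-of-n Bootstrap Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bootstrap variance of a sample quantile can diverge when the data have very heavy tails. \citet{BC} proved that the m-out-of-n version is strongly consistent, and that the Studentized bootstrap quantile is asymptotically normal, if $m=o(n)$ and some positive moment is finite. They asked for the exact tail condition, which they noted was unknown even for $m=n$.

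We find this condition. Let the resample size $m_n$ be nondecreasing and tend to infinity, and put $k_n=\lceil pm_n\rceil$ and $\ell_n=m_n-k_n+1$ for the $p$-th quantile. Strong consistency of the variance and the almost sure Studentized central limit theorem are each equivalent to
\[
\sum_n\bigl\{\prob(X<-n^{k_n/2})+\prob(X>n^{\ell_n/2})\bigr\}<\infty .
\]
For a density that is positive and continuous near the quantile, this holds throughout the range $m_n=o(n^2/\log^2n)$. For Efron's bootstrap it says that $\log|X|/\log\log|X|$ is integrable at infinity. We also give the exact condition for convergence in probability, identify the non-Gaussian limit on the boundary, and obtain exact conditions for regenerating Markov chains with polynomial resample sizes.
\end{abstract}

\section{Introduction}

Estimating the variance of the sample median was one of the first uses of the bootstrap \citep{Efron}. The median itself is insensitive to the tails of the data, but its bootstrap variance is not. With a tiny probability, half of a resample consists of copies of the largest observation. If that observation is large enough, such resamples dominate the variance.

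Let $X_1,\dots,X_n$ have distribution function $F$, with $p$-th quantile $\mu$ and $f(\mu)=F'(\mu)>0$. Let $\hat\mu_n$ be the sample $p$-th quantile, and let $\hat\mu^*$ be the $p$-th quantile of $m$ draws made with replacement from the sample. Write $\hat\sigma_n^2$ for the variance of $\sqrt m(\hat\mu^*-\hat\mu_n)$ given the data, and put
\[
T_n^*=\frac{\sqrt m(\hat\mu^*-\hat\mu_n)}{\hat\sigma_n},\qquad \sigma^2=\frac{p(1-p)}{f(\mu)^2}.
\]
The main theorem of \citet[Theorem 1]{BC} concerns i.i.d.\ data with a positive continuous density near $\mu$. It states that $\hat\sigma_n^2\to\sigma^2$ almost surely and $T_n^*\xrightarrow{d}\Ncal(0,1)$, provided that $m\to\infty$, $m=o(n)$ and $\E|X_1|^\alpha<\infty$ for some $\alpha>0$. We replace this sufficient condition by necessary and sufficient ones. Our contributions are the following.

\begin{itemize}
\item \textbf{The almost sure boundary.} One explicit series decides both strong consistency and the almost sure CLT (Theorem~\ref{thm:strong}). The resample size may be nearly as large as $n^2$. The convergence is uniform over ranges of $m$, so $m$ may be chosen from the data.
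\item \textbf{The boundary in probability.} Theorem~\ref{thm:weak} gives the exact condition for $T_n^*\xrightarrow{d}\Ncal(0,1)$. The same condition is necessary and sufficient for asymptotic normality of the sample quantile divided by its bootstrap standard error. On the boundary, $T_n^*$ converges to a mixture of a normal law and a point mass (Theorem~\ref{thm:critical}).
\item \textbf{Markov chains.} For regenerating chains and $m\asymp n^\gamma$, the exact condition involves the maximum over a regeneration block, and it can differ from the i.i.d.\ condition for the stationary law (Theorem~\ref{thm:markov}). We need neither a compact state space nor exponential moments of the regeneration time.
\end{itemize}

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:results} states the results, Section~\ref{sec:applications} applies them, and Section~\ref{sec:conclusion} discusses their limits. Complete proofs are in the appendices.

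\section{Background and Related Research}\label{sec:background}

The bootstrap \emph{distribution} of a quantile is consistent without any tail condition \citep{BF,Singh}. \citet{SB} and \citet{Arcones} studied its accuracy for other resample sizes, and the latter showed that consistency fails once $m$ is of order $n^2$. For the m-out-of-n bootstrap in general see \citet{BGZ}, and for a data-driven choice of $m$ see \citet{BS}.

The bootstrap \emph{variance} of a quantile has a closed form with beta weights \citep{MJ,Efron}. For $m=n$, \citet{GPSB} proved strong consistency for the median under $\E|X_1|^\alpha<\infty$, and showed by an example that some tail condition is needed. \citet{Babu} weakened the sufficient condition to $\E\log(1+|X_1|)<\infty$. Rates of convergence were found by \citet{HM} for $m=n$ and by \citet{CL} for smaller $m$. \citet{Shao} restored consistency by modifying the estimator, and \citet{HL} showed in general that bootstrap second moments err on the conservative side. \citet{BC} treated all $m\to\infty$ with $m=o(n)$, gave a divergent example with $m$ fixed, and extended the CLT to regenerating chains on a compact space. For the bootstrap of the mean, necessary and sufficient tail conditions are classical \citep{GZ,Hall}. We know of none for the variance of a quantile.

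Our proofs borrow two ideas from \citet{GPSB}: treating the centre and the extremes of the resampling distribution separately, and bounding the variance below by resamples that repeat the sample maximum. That central order statistics are controlled by fractional moments of the parent law goes back to \citet{Sen} and \citet{Bickel}. We apply this principle to the empirical law, with an exponent that shrinks with $m$, and find that the upper and lower bounds meet.

\medskip\noindent\textbf{Open question.} \citet[Sections 4.1 and 6]{BC} ask for a description of the heavy-tailed laws under which the bootstrap variance of a quantile is inconsistent, for the m-out-of-n and for the ordinary bootstrap. They also raise the case of Markov chains whose regeneration times have only polynomial moments. We address both.

\section{Problem Statement}\label{sec:problem}

The symbols $\prob_n,\E_n,\Var_n$ refer to resampling with the data held fixed, and $\Phi$ is the standard normal distribution function. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$. Fix $p\in(0,1)$ and put $\theta=\min(p,1-p)$.

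\paragraph{Data-generating process.} Until Section~\ref{sec:markov}, $X,X_1,X_2,\dots$ are i.i.d.\ with distribution function $F$. Let $\bar F$ be the empirical distribution function of $X_1,\dots,X_n$, and let $Q$ and $Q_n$ be the left-continuous inverses of $F$ and $\bar F$. Thus $\mu=Q(p)$ and $\hat\mu_n=Q_n(p)$. For a resample size $m$ put
\[
k=\lceil mp\rceil,\qquad \ell=m-k+1=\lfloor m(1-p)\rfloor+1 .
\]
Both are nondecreasing in $m$ and lie in $[\theta m,m]$. Given the data, $X_1^*,\dots,X_m^*$ are i.i.d.\ from $\bar F$. The bootstrap quantile $\hat\mu^*$ is their $k$-th smallest value, which is also their $\ell$-th largest.

\paragraph{Studentization.} Define
\[
Z^*=\sqrt m(\hat\mu^*-\hat\mu_n),\qquad \hat\sigma^2_{n,m}=\Var_nZ^*,\qquad
K_{n,m}=\sup_t\bigl|\prob_n(Z^*/\hat\sigma_{n,m}\le t)-\Phi(t)\bigr| .
\]
Ratios with denominator zero are set to zero. All our results also hold with $\E_n(Z^*)^2$ in place of $\Var_nZ^*$, with the same proofs.

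Throughout, $(m_n)$ is a \emph{nondecreasing} sequence of positive integers tending to infinity. Unless stated otherwise $m=m_n$, and we then write $k_n,\ell_n,\hat\sigma_n,K_n$. The Studentized statistics are
\[
T_n^*=Z^*/\hat\sigma_n,\qquad T_n=\sqrt n(\hat\mu_n-\mu)/\hat\sigma_n .
\]

\begin{assumption}\label{as:local}
$F$ is differentiable at $\mu$, with derivative $f(\mu)>0$.
\end{assumption}

\begin{definition}
A sequence $(M_n)$ of resample sizes is \emph{weakly admissible} if $M_n=O(n)$, or if $F$ is continuously differentiable near $\mu$ and $M_n=o(n^2)$. It is \emph{strongly admissible} if $M_n=O(n/\log\log n)$, or if $F$ is continuously differentiable near $\mu$ and $M_n=o(n^2/\log^2n)$.
\end{definition}

In the setting of \citet{BC}, every sequence $M_n=O(n)$ is strongly admissible.

\subsection{Goals}

Call $\hat\sigma_n^2$ \emph{strongly consistent} if it tends to $\sigma^2$ almost surely, and \emph{weakly consistent} if it does so in probability. For each admissible $(m_n)$ we want to determine the laws $F$ for which each property holds, the laws for which the Studentized CLT holds, and what happens between success and failure.

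\section{Theoretical Results}\label{sec:results}

The intervals $[-r^{k_r/2},r^{\ell_r/2}]$, $r=1,2,\dots$, increase to $\mathbb R$. Let $Y$ be the index of the first one that contains $X$:
\begin{equation}\label{eq:Y}
Y=\min\{r\ge1:\ -r^{k_r/2}\le X\le r^{\ell_r/2}\},\qquad \lambda_n=n\,\prob(Y>n).
\end{equation}
Define $Y_i$ from $X_i$ in the same way. Our main theorem says that strong consistency is the same as integrability of $Y$.

\begin{theorem}\label{thm:strong}
Let Assumption~\ref{as:local} hold and let $(m_n)$ be strongly admissible. The following are equivalent.
\begin{enumerate}
\item[(a)] $\hat\sigma_n^2\to\sigma^2$ almost surely.
\item[(b)] $K_n\to0$ almost surely.
\item[(c)] $\E Y<\infty$, that is,
\begin{equation}\label{eq:series}
\sum_{n\ge1}\bigl\{\prob(X<-n^{k_n/2})+\prob(X>n^{\ell_n/2})\bigr\}<\infty .
\end{equation}
\end{enumerate}
If (c) fails, then $\limsup_n\hat\sigma_n^2=\infty$ almost surely. If (c) holds, then for every strongly admissible $M_n\ge m_n$,
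\begin{equation}\label{eq:uniform}
\max_{m_n\le m\le M_n}\bigl(|\hat\sigma^2_{n,m}-\sigma^2|+K_{n,m}\bigr)\to0\quad\text{almost surely}.
\end{equation}
\end{theorem}

\paragraph{Sketch of proof:}
\textbf{Step I.} The empirical quantile function is nearly linear around $p$. With no tail assumption, this gives a CLT for $Z^*$ and
\[
\hat\sigma_n^2=(1+o(1))(\sigma^2+A_n),\qquad A_n=m\,\E_n\bigl((\hat\mu^*)^2-m^2\bigr)_+ .
\]

\textbf{Step II.} A positive $\hat\mu^*$ is at most the geometric mean of the $\ell$ largest draws. Hence the right tail contributes at most $(DH)^\ell$ to $A_n$, where $D$ is a constant and $H=n^{-1}\sum_iX_i^{2/\ell}\ind\{X_i>m\}$. If all $Y_i\le n$, then $H\le n^{-1}\sum_iY_i\ind\{X_i>m\}$, and this tends to zero when $\E Y<\infty$.

\textbf{Step III.} A single observation with $Y_i>n$ forces $A_n\ge m/2$. If $\E Y=\infty$, this happens infinitely often. Appendix~\ref{app:strong} has the details.

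\begin{remark}
By \eqref{eq:uniform}, the resample size may be any function of the data with values in $[m_n,M_n]$. A sequence $m_n'\to\infty$ that is not monotone is covered by taking $m_n=\min_{j\ge n}m_j'$. A finite positive moment implies \eqref{eq:series} for every $(m_n)$, by Markov's inequality. So Theorem~\ref{thm:strong} contains Theorem 1 of \citet{BC}.
\end{remark}

\subsection{The Boundary in Probability}

Convergence in probability requires less. Define the deterministic quantity
\[
J_n=m\binom m\ell\int_m^{n^{\ell/2}}2x\,\prob(X>x)^\ell\,dx
+m\binom mk\int_m^{n^{k/2}}2x\,\prob(X<-x)^k\,dx .
\]
The upper limits of integration exceed $m$ for large $n$.

\begin{theorem}\label{thm:weak}
Let Assumption~\ref{as:local} hold and let $(m_n)$ be weakly admissible. The following are equivalent.
\begin{enumerate}
\item[(a)] $\hat\sigma_n^2\to\sigma^2$ in probability.
\item[(b)] $K_n\to0$ in probability.
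\item[(c)] $T_n^*\xrightarrow{d}\Ncal(0,1)$ unconditionally.
\item[(d)] $T_n\xrightarrow{d}\Ncal(0,1)$.
\item[(e)] $\lambda_n\to0$ and $J_n\to0$.
\end{enumerate}
If $\log\log n=O(m_n)$, then (e) is equivalent to $\lambda_n\to0$ alone. For every other sequence $(m_n)$ there is an $F$, with a constant positive density near $\mu$, for which $\lambda_n\to0$ and $\limsup_nJ_n=\infty$.
\end{theorem}

Thus, unless $m$ grows extremely slowly, the CLT holds exactly when the whole sample lies in $[-n^{k/2},n^{\ell/2}]$ with probability tending to one. The next result covers the other possible limits of this probability. We write $\delta_x$ for the point mass at $x$.

\begin{theorem}\label{thm:critical}
Let Assumption~\ref{as:local} hold. Let $(m_n)$ be weakly admissible, with $\limsup_nm_{\lfloor an\rfloor}/m_n<1$ for every $a\in(0,1)$. If $\lambda_n\to\lambda\in[0,\infty]$, then
\[
\hat\sigma_n^2\xrightarrow{d}e^{-\lambda}\delta_{\sigma^2}+(1-e^{-\lambda})\delta_\infty\ \text{ on }[0,\infty],\qquad
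T_n^*\xrightarrow{d}e^{-\lambda}\Ncal(0,1)+(1-e^{-\lambda})\delta_0 .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:weak}.

\subsection{What the Conditions Require}

Put $L(x)=\log x/\log\log x$ for $x\ge e^e$ and $L(x)=e$ for $x<e^e$. This function is nondecreasing.

\begin{corollary}\label{cor:explicit}
Let Assumption~\ref{as:local} hold, and consider strongly admissible sequences $(m_n)$.
\begin{enumerate}
\item[(i)] Let $m_n\asymp n^\gamma$ with $0<\gamma<2$. Then $\hat\sigma_n^2$ is strongly consistent if and only if $\E[L(|X|)^{1/\gamma}]<\infty$. It is weakly consistent if and only if $t^{1/\gamma}\prob(L(|X|)>t)\to0$ as $t\to\infty$.
\item[(ii)] Let $p=1/2$ and $m_n=\log n+O(1)$. Then $\hat\sigma_n^2$ is strongly consistent if and only if $\E\exp\bigl(2\sqrt{\log^+|X|}\bigr)<\infty$.
\item[(iii)] Strong consistency holds for \emph{every} such sequence if and only if $\E|X|^\alpha<\infty$ for some $\alpha>0$. The same is true of weak consistency.
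\end{enumerate}
\end{corollary}

The case $\gamma=1$ of (i) settles the question for Efron's bootstrap. The exact condition $\E L(|X|)<\infty$ is strictly weaker than the logarithmic moment of \citet{Babu}. Part (iii) shows that the moment condition of \citet{BC} is exactly the price of letting $m$ grow arbitrarily slowly. Note also that a smaller $m$ demands lighter tails. For the mean, in contrast, a small $m$ is the usual remedy for heavy tails.

\begin{example}
Let $\log X$ be standard Cauchy and $p=1/2$. Then $\prob(X>x)\sim1/(\pi\log x)$, so $\lambda_n\sim4n/(\pi m_n\log n)$. For $m_n\sim n^\gamma$ with $\gamma<1$, the variance tends to infinity in probability. For $m_n\sim cn/\log n$, Theorem~\ref{thm:critical} applies with $\lambda=4/(\pi c)$. For $m_n=n$ the variance is weakly but not strongly consistent. For $m_n\sim n\log n$ it is strongly consistent.
\end{example}

The local assumption is necessary as well.

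\begin{proposition}\label{prop:local}
Let $F$ be arbitrary, $m_n=o(n)$ and $m_{n+1}=O(m_n)$. If $\hat\sigma_n\to s$ for a constant $s\in(0,\infty)$ and $K_n\to0$, both in probability, then Assumption~\ref{as:local} holds and $\sigma=s$.
\end{proposition}

Suppose that $m_n=O(n/\log\log n)$ and $m_{n+1}=O(m_n)$. We then have a characterization among \emph{all} distributions. The two conclusions, that almost surely $\hat\sigma_n$ tends to a positive finite constant and $K_n\to0$, hold if and only if $F$ has a positive derivative at $\mu$ and satisfies \eqref{eq:series}.

\subsection{Extensions to Regenerating Markov Chains}\label{sec:markov}

Now let the data be dependent. Resampling is still i.i.d.\ from $\bar F$.

\begin{assumption}\label{as:regen}
There are almost surely finite random times $0\le\rho_0<\rho_1<\cdots$ such that the blocks $(X_{\rho_{j-1}+1},\dots,X_{\rho_j})$, $j\ge1$, are i.i.d.\ and their lengths $\tau_j$ have finite mean.
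\end{assumption}

By the splitting construction \citep{Nummelin,AN}, this covers real functions of a positive Harris chain with a one-step minorization, under any initial law. Let $\nu_j(x)$ count the entries of block $j$ that are at most $x$, and let $\xi_j$ be the largest absolute value in the block. We drop the index for a generic block. The stationary distribution function is $F(x)=\E\nu(x)/\E\tau$.

\begin{theorem}\label{thm:markov}
Let Assumption~\ref{as:regen} hold, and let $F$ satisfy Assumption~\ref{as:local}.
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:series} holds for $X\sim F$. If $\E\tau^2<\infty$ and $m_n=o(n)$, then $\hat\sigma_n^2\to\sigma^2$ and $K_n\to0$ in probability. If $\E\tau^q<\infty$ for some $q\in(1,2)$ and $m_n=O(n^{2-2/q})$, both limits hold almost surely.
\item[(ii)] Let $m_n\asymp n^\gamma$ with $0<\gamma<1$, and let $\E\tau^{2/(2-\gamma)}<\infty$. Then
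\begin{align*}
\hat\sigma_n^2\xrightarrow{a.s.}\sigma^2&\iff K_n\xrightarrow{a.s.}0\iff\E[L(\xi)^{1/\gamma}]<\infty,\\
\hat\sigma_n^2\xrightarrow{p}\sigma^2&\iff T_n^*\xrightarrow{d}\Ncal(0,1)\iff \lim_{t\to\infty}t^{1/\gamma}\prob(L(\xi)>t)=0 .
\end{align*}
\end{enumerate}
\end{theorem}

Part (i) extends Theorem 3 of \citet{BC}, which assumes bounded observations and an exponential moment of $\tau$. In part (ii), the law of the block maximum cannot in general be replaced by $F$.

\begin{example}
Let $V_1,V_2,\dots$ be i.i.d.\ with $\prob(\log V>t)=(1+t)^{-3}$ for $t\ge0$. Consider the chain that stays at $V_j$ for a geometric time of mean $1+\log V_j$ and then jumps to $V_{j+1}$. Here $\E\tau^2<\infty$, $\xi=V$ and $\E L(V)^3<\infty$. So $\hat\sigma_n^2$ is strongly consistent for $m_n\sim n^{1/3}$. The stationary law has $1-F(e^t)=(1+t)^{-2}$, for which $\lambda_n\to\infty$. For i.i.d.\ data from the same $F$, therefore, $\hat\sigma_n^2\to\infty$ in probability.
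\end{example}

\begin{remark}
Under dependence, $\sigma^2$ is in general not the asymptotic variance of $\sqrt n(\hat\mu_n-\mu)$. Theorem~\ref{thm:markov} gives a CLT for the resampled statistic and a consistent estimate of $f(\mu)$. A confidence interval for $\mu$ also needs the long-run variance of the indicators $\ind\{X_i\le\mu\}$.
\end{remark}

\section{Applications}\label{sec:applications}

For an important class of chains the boundary is the same as for i.i.d.\ data.

\begin{corollary}\label{cor:doeblin}
Let $(\Theta_i)$ be a Markov chain with kernel $P$ and stationary law $\pi$, such that $P(x,\cdot)\ge\beta\pi(\cdot)$ for all $x$ and some $\beta>0$. Let $X_i=r(\Theta_i)$ for a measurable real function $r$, and suppose that the law $F$ of $r$ under $\pi$ satisfies Assumption~\ref{as:local}. Let $m_n\asymp n^\gamma$ with $0<\gamma<1$. Then, for every initial law,
\begin{align*}
\hat\sigma_n^2\xrightarrow{a.s.}\sigma^2&\iff\textstyle\int L(|r|)^{1/\gamma}d\pi<\infty,\\
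T_n^*\xrightarrow{d}\Ncal(0,1)&\iff \lim_{t\to\infty}t^{1/\gamma}\pi\{L(|r|)>t\}=0 .
\end{align*}
\end{corollary}

\paragraph{Independence Metropolis--Hastings:} Suppose that the proposal density is at least $\beta$ times the target density. Then $P(x,\cdot)\ge\beta\pi$ \citep{MT}. The corollary decides exactly which targets on $\mathbb R$ are covered, with no restriction on their support.

\paragraph{Offline ergodic MDPs:} Suppose that, under a fixed policy, the state has a positive continuous transition density on $[0,1]^2$. This density lies between $\kappa$ and $1/\kappa$ for some $\kappa>0$. The stationary density is then at most $1/\kappa$, so $P(x,\cdot)\ge\kappa^2\pi$. The corollary applies to quantiles of the reward $r$, which need not be bounded or one-to-one.

\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ data, the tail behaviour of the Studentized bootstrap quantile is governed by the variable $Y$ in \eqref{eq:Y}. Almost sure validity means $\E Y<\infty$. Validity in probability means $n\prob(Y>n)\to0$, together with an integral condition that is redundant precisely when $\log\log n=O(m_n)$.

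\textbf{Limitations and outlook.} The necessity statements assume a nondecreasing resample size. We do not claim that the upper limits in the definition of strong admissibility are optimal. The results concern the exact bootstrap variance. A Monte Carlo approximation with few resamples will usually miss the rare resamples that cause divergence. For Markov chains we prove necessity only when $m\asymp n^\gamma$ with $\gamma<1$. We do not study Edgeworth expansions.

\appendix

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

Write $f=f(\mu)$. For $m$ large enough that $m^{-1/4}<\theta$, define
\[
\Delta_{n,m}=\sup_{|u-p|\le m^{-1/4}}\frac{|Q_n(u)-Q_n(p)-(u-p)/f|}{|u-p|+m^{-1/2}},\qquad
A_{n,m}=m\,\E_n\bigl((\hat\mu^*)^2-m^2\bigr)_+ .
\]
Split $A_{n,m}=A^++A^-$ according to whether $\hat\mu^*>m$ or $\hat\mu^*<-m$, and write $A_n=A_{n,m_n}$. The first two lemmas are deterministic.

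\begin{lemma}\label{lem:decomp}
Consider any sequence of data sets and resample sizes $m\to\infty$, not necessarily monotone, along which $\hat\mu_n$ is bounded and $\Delta_{n,m}\to0$. Then
\begin{equation}\label{eq:decomp}
\sup_t|\prob_n(Z^*\le t)-\Phi(t/\sigma)|\to0,\qquad
\frac{\hat\sigma^2_{n,m}}{\sigma^2+A_{n,m}}\to1,\qquad
\frac{\E_n(Z^*)^2}{\sigma^2+A_{n,m}}\to1 .
\end{equation}
In particular,
\begin{equation}\label{eq:K}
K_{n,m}=\sup_t|\Phi(t\hat\sigma_{n,m}/\sigma)-\Phi(t)|+o(1).
\end{equation}
\end{lemma}

\begin{proof}
We may take $\hat\mu^*=Q_n(B)$, where $B$ is the $k$-th smallest of $m$ independent uniform variables. Since $k-1<mp\le k$, Hoeffding's inequality gives $\prob(|B-p|>t)\le2e^{-2mt^2}$. Put $W=\sqrt m(B-p)/f$. By the CLT for uniform quantiles, $W\xrightarrow{d}\Ncal(0,\sigma^2)$. The tail bound then gives $\E W\to0$ and $\E W^2\to\sigma^2$.

Let $G=\{|B-p|\le m^{-1/4}\}$, so that $\prob_n(G^c)\le2e^{-2\sqrt m}$. On $G$ we have $|Z^*-W|\le\Delta_{n,m}(f|W|+1)$, and always $|W|\le\sqrt m/f$. Hence $\E_n(Z^*\ind_G-W)^2\to0$. This proves the first limit in \eqref{eq:decomp}, and shows that
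\[
\E_n[Z^*;G]\to0,\qquad \E_n[(Z^*)^2;G]\to\sigma^2 .
\]

Put $R=\E_n[(Z^*)^2;G^c]$. As $\hat\mu_n$ is bounded, uniformly in $x\in\mathbb R$,
\[
(x-\hat\mu_n)^2=(1+O(1/m))(x^2-m^2)_++O(m^2).
\]
On $G$ we have $|\hat\mu^*-\hat\mu_n|=O(m^{-1/4})$, so eventually $G$ contributes nothing to $A_{n,m}$. Therefore
\[
R=(1+O(1/m))A_{n,m}+O(m^3e^{-2\sqrt m}).
\]
Now $\E_n(Z^*)^2=\sigma^2+R+o(1)$. By the Cauchy--Schwarz inequality,
\[
(\E_nZ^*)^2\le2(\E_n[Z^*;G])^2+2R\,\prob_n(G^c)=o(1+R).
\]
The other two limits follow. So $\hat\sigma_{n,m}>0$ eventually, and the first limit gives \eqref{eq:K}.
\end{proof}

If $\hat\mu_n\to\mu$ and $\Delta_{n,m_n}\to0$ only in probability, then \eqref{eq:decomp} and \eqref{eq:K} hold in probability. This follows by passing to almost surely convergent subsequences.

\begin{lemma}\label{lem:tail}
Let $D=4^{1/\theta}$ and
\[
H^+=\frac1n\sum_{i\le n}|X_i|^{2/\ell}\ind\{X_i>m\},\qquad
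H^-=\frac1n\sum_{i\le n}|X_i|^{2/k}\ind\{X_i<-m\}.
\]
\begin{enumerate}
\item[(i)] $A^+\le(DH^+)^\ell$ and $A^-\le(DH^-)^k$.
\item[(ii)] Let $n\ge2$ and $m^22^{-\theta m}\le1/2$. If one of $X_1,\dots,X_n$ lies outside $[-n^{k/2},n^{\ell/2}]$, then $A_{n,m}\ge m/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat the right tail. For the left tail, change signs and replace $\ell$ by $k$.

(i) At least $\ell$ of the draws are greater than or equal to $\hat\mu^*$. Hence
\[
(\hat\mu^*)^2\ind\{\hat\mu^*>m\}\le\sum_{I\subset\{1,\dots,m\},\,|I|=\ell}\ \prod_{i\in I}|X_i^*|^{2/\ell}\ind\{X_i^*>m\}.
\]
By conditional independence, $A^+\le m\binom m\ell(H^+)^\ell$. Finally, $m\binom m\ell\le4^m\le D^\ell$.

(ii) Suppose that $X_i>n^{\ell/2}$. With conditional probability at least $n^{-\ell}$, the first $\ell$ draws all equal $X_i$, and then $\hat\mu^*\ge X_i$. So $A^+\ge mn^{-\ell}(n^\ell-m^2)\ge m/2$.
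\end{proof}

\begin{lemma}\label{lem:local}
Let the data be i.i.d.\ and let Assumption~\ref{as:local} hold. Then $\hat\mu_n\to\mu$ almost surely. For $M_n\ge m_n$, the quantity $\max_{m_n\le m\le M_n}\Delta_{n,m}$ tends to zero in probability if $(M_n)$ is weakly admissible, and almost surely if $(M_n)$ is strongly admissible.
\end{lemma}

\begin{proof}
We may take $X_i=Q(U_i)$ with i.i.d.\ uniform $U_i$. Then $Q_n=Q\circ V_n$, where $V_n(u)=U_{(\lceil nu\rceil)}$. Assumption~\ref{as:local} gives $Q'(p)=1/f$. If $F$ is continuously differentiable near $\mu$, then so is $Q$ near $p$. Since $\sup_u|V_n(u)-u|\to0$ almost surely, the first claim follows.

Let $h=n/\sqrt{M_n}$. Then $h\to\infty$ in the weak case and $h/\log n\to\infty$ in the strong case. Put $r=\lceil np\rceil$. For $d=|j-r|\ge1$, the spacing $|U_{(j)}-U_{(r)}|$ has the law of $U_{(d)}$. The identity $\prob(U_{(d)}\le v)=\prob(\Bin(n,v)\ge d)$ and the binomial Chernoff bounds give
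\[
\prob(|nU_{(d)}-d|>t)\le2\exp\{-t^2/(2(d+t))\},\qquad t>0 .
\]
Take $t=\eps(d+h)$ with $0<\eps\le1$. The bound is then at most $2e^{-\eps^2(d+h)/4}$. Summing over $j$, we find that outside an event of probability at most $C_\eps e^{-\eps^2h/4}$,
\[
|n(U_{(j)}-U_{(r)})-(j-r)|\le\eps(|j-r|+h)\quad\text{for all }j .
\]
For $j=\lceil nu\rceil$ we have $|(j-r)/n-(u-p)|\le1/n$. So outside the same event,
\[
\omega_n:=\sup_{0<u<1}\frac{|V_n(u)-V_n(p)-(u-p)|}{|u-p|+M_n^{-1/2}}\le\eps+\frac2h .
\]
Thus $\omega_n\to0$ in probability in the weak case. In the strong case it does so almost surely, by the Borel--Cantelli lemma.

Let $|u-p|\le m_n^{-1/4}$, $v=V_n(u)$ and $v_0=V_n(p)$. Both $v$ and $v_0$ tend to $p$ uniformly, and
\[
|v-v_0|\le(1+\omega_n)(|u-p|+M_n^{-1/2}).
\]
If $Q$ is continuously differentiable near $p$, then $Q(v)-Q(v_0)-(v-v_0)/f=o(|v-v_0|)$ uniformly. Otherwise, differentiability at $p$ gives the bound $o(|v-v_0|+|v_0-p|)$. Now $|v_0-p|$ is $O_p(n^{-1/2})$, and it is $O(\sqrt{\log\log n/n})$ almost surely by the law of the iterated logarithm. In this second case, admissibility makes these bounds $O_p(M_n^{-1/2})$ and $O(M_n^{-1/2})$ respectively. In either case,
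\[
\sup_{|u-p|\le m_n^{-1/4}}\frac{|Q_n(u)-Q_n(p)-(u-p)/f|}{|u-p|+M_n^{-1/2}}\to0
\]
in the required sense. This supremum dominates $\Delta_{n,m}$ for all $m\in[m_n,M_n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
By Lemma~\ref{lem:local}, the conclusions of Lemma~\ref{lem:decomp} hold almost surely. So \eqref{eq:K} shows that (a) and (b) are equivalent.

Suppose that $\E Y<\infty$. By the strong law, $n^{-1}\sum_{i\le n}Y_i$ converges. Hence $Y_n/n\to0$, and almost surely $\max_{i\le n}Y_i\le n$ for all large $n$. For such $n$, take any $m\ge m_n$ and the corresponding $\ell$. Then $\ell\ge\ell_n\ge\ell_{Y_i}$, so for $X_i>0$,
\begin{equation}\label{eq:power}
X_i^{2/\ell}\le Y_i^{\ell_{Y_i}/\ell}\le Y_i .
\end{equation}
Negative observations satisfy the same bound for $|X_i|$, with $k$ in place of $\ell$. Consequently
\[
\sup_{m\ge m_n}(H^++H^-)\le\frac1n\sum_{i\le n}Y_i\ind\{|X_i|>m_n\}.
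\]
By the strong law, the upper limit of the right side is almost surely at most $\E[Y;|X|>b]$ for every integer $b$. It is therefore zero. Lemma~\ref{lem:tail}(i) now gives $\sup_{m\ge m_n}A_{n,m}\to0$ almost surely.

Fix a sample path on which this limit and the conclusions of Lemma~\ref{lem:local} hold. Apply Lemma~\ref{lem:decomp} to a sequence of sizes attaining the maximum in \eqref{eq:uniform}. This proves \eqref{eq:uniform}, and in particular (a).

Suppose that $\E Y=\infty$. The events $\{Y_n>n\}$ are independent and their probabilities have an infinite sum. So infinitely many of them occur, almost surely. By Lemma~\ref{lem:tail}(ii), $A_n\ge m_n/2$ infinitely often. By \eqref{eq:decomp}, $\limsup_n\hat\sigma_n^2=\infty$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:weak} and~\ref{thm:critical}}\label{app:weak}

\begin{lemma}\label{lem:J}
If $\lambda_n\to0$, then $A_n=(1+o_p(1))J_n+o_p(1)$. If also $\log\log n=O(m_n)$, then $J_n\to0$.
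\end{lemma}

\begin{proof}
We treat $A^+$ and the first term $J^+$ of $J_n$. The left tail is symmetric. Put $S=1-F$, $S_n=1-\bar F$ and $b_r=r^{\ell_r/2}$.

\textbf{Step I.} We claim that
\[
\eta_n:=\sup_{m\le x\le b_n}x^{2/\ell}S(x)\to0 .
\]
For $x\in[m,b_n]$, let $r=\lfloor x^{2/\ell}\rfloor\in[1,n]$. Then $b_r\le r^{\ell/2}\le x$, so $x^{2/\ell}S(x)\le2rS(x)\le2\min\{\lambda_r,rS(m)\}$. The supremum of this bound over $r\ge1$ tends to zero, because $\lambda_r\to0$ and $S(m)\to0$. This proves the claim. By the definition of $\eta_n$,
\begin{equation}\label{eq:eta}
2xS(x)^\ell\le2\eta_n^\ell/x\qquad(m\le x\le b_n).
\end{equation}
Hence $J^+\le(D\eta_n)^\ell\,\ell\log n$, which tends to zero if $\log\log n=O(m)$.

\textbf{Step II.} Let $I=\{x\in[m,b_n]:m^3/n\le S(x)\le m^{-2}\}$, which may be empty, and let $I'=[m,b_n]\setminus I$. Take $n$ so large that $\eta_n\le1$. We bound $\int_{I'}2xS(x)^\ell dx$ in three parts.
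\begin{itemize}
\item Points with $S(x)>m^{-2}$ satisfy $x\le m^\ell$. By \eqref{eq:eta} they contribute at most $2\eta_n^\ell\,\ell\log m$.
\item Points with $S(x)<m^3/n$ and $x\le b_nm^{-2\ell}$ contribute at most $b_n^2m^{-4\ell}(m^3/n)^\ell=m^{-\ell}$.
\item Points with $x>b_nm^{-2\ell}$ contribute at most $4\eta_n^\ell\,\ell\log m$, again by \eqref{eq:eta}.
\end{itemize}
So for every fixed $a>0$,
\begin{equation}\label{eq:rest}
m\binom m\ell\int_{I'}2x\,(aS(x))^\ell dx\le(Da)^\ell\bigl(m^{-\ell}+6\eta_n^\ell\,\ell\log m\bigr)\to0 .
\end{equation}

\textbf{Step III.} We have $S_n(x)=\Gamma_n(S(x))$, where $\Gamma_n(v)=n^{-1}\#\{i\le n:1-U_i<v\}$. As $v$ decreases, $\Gamma_n(v)/v$ is a martingale \citep[see][]{SW}. It has mean one and variance at most $1/(nv)$. Doob's inequalities give
\begin{equation}\label{eq:doob}
\prob\bigl(S_n(x)\le aS(x)\text{ for all }x\bigr)\ge1-\frac1a,\qquad
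\prob\Bigl(\sup_{x\in I}\Bigl|\frac{S_n(x)}{S(x)}-1\Bigr|>t\Bigr)\le\frac1{m^3t^2}.
\end{equation}
Let $g(u)=\prob(\Bin(m,u)\ge\ell)$. Then
\[
A^+=m\int_m^\infty2x\,g(S_n(x))\,dx,\qquad \binom m\ell u^\ell(1-mu)\le g(u)\le\binom m\ell u^\ell .
\]
With probability at least $1-\lambda_n$, the integrand vanishes beyond $b_n$. By \eqref{eq:rest} and the first bound in \eqref{eq:doob}, the set $I'$ contributes $o_p(1)$. Uniformly on $I$, the second bound gives $S_n/S=1+O_p(m^{-3/2})$. Hence $(S_n/S)^\ell=1+o_p(1)$ and $mS_n=O_p(1/m)$ there, and so $g(S_n)=(1+o_p(1))\binom m\ell S^\ell$ uniformly on $I$. Together with \eqref{eq:rest} for $a=1$, this gives $A^+=(1+o_p(1))J^++o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By Lemma~\ref{lem:local}, \eqref{eq:decomp} and \eqref{eq:K} hold in probability. So (a) and (b) are both equivalent to $A_n\xrightarrow{p}0$.

If $A_n\xrightarrow{p}0$, Lemma~\ref{lem:tail}(ii) gives $(1-\lambda_n/n)^n=\prob(\max_{i\le n}Y_i\le n)\to1$. Thus $\lambda_n\to0$, and Lemma~\ref{lem:J} gives $J_n\to0$. Conversely, (e) and Lemma~\ref{lem:J} give $A_n\xrightarrow{p}0$.

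Both $T_n^*$ and $T_n$ have the form $N_n\sigma/\hat\sigma_n$ with $N_n\xrightarrow{d}\Ncal(0,1)$. For $T_n^*$ this follows from \eqref{eq:decomp}, and for $T_n$ from the usual CLT for sample quantiles. So (a) implies (c) and (d). Conversely, assume (c) or (d), and for the corresponding $N_n$ put
\[
\chi_n=\arctan|N_n|-\arctan(|N_n|\sigma/\hat\sigma_n).
\]
These variables are bounded, and $\E\chi_n\to0$. By \eqref{eq:decomp}, $(\sigma/\hat\sigma_n-1)_+\xrightarrow{p}0$, so the negative part of $\chi_n$ tends to zero in probability. Hence $\E|\chi_n|\to0$. Since $|N_n|$ is bounded away from $0$ and $\infty$ in probability, $\sigma/\hat\sigma_n\xrightarrow{p}1$. This is (a).

The statement for $\log\log n=O(m_n)$ is part of Lemma~\ref{lem:J}. Suppose now that $\log\log n\ne O(m_n)$. For each value $l$ taken by $(\ell_n)$, let $s_l$ and $t_l$ be the first and last $n$ with $\ell_n=l$, and put $\Lambda_l=\log(t_l/s_l)$. Then $\log n\le\sum_{l\le\ell_n}(\Lambda_l+\log2)$. If $\Lambda_l^{1/l}$ were bounded, this would give $\log\log n=O(\ell_n)$. So there is an infinite set $\mathcal L$ of values such that the numbers $\eps_l=\Lambda_l^{-1/l}$ satisfy $\sum_{l\in\mathcal L}\eps_l<1-p$. For $x\ge1$ define
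\[
\prob(X>x)=\sum_{l\in\mathcal L}S^{(l)}(x),\qquad S^{(l)}(x)=\eps_l\min\{1/s_l,x^{-2/l}\}\,\ind\{x<t_l^{l/2}\}.
\]
The sum is nonincreasing and right-continuous, and it tends to zero. Spread the remaining mass, which exceeds $p$, uniformly over $[0,1]$. Then $\mu\in(0,1)$.

We have $nS^{(l)}(n^{\ell_n/2})\le\eps_l$ for $n\le t_l$, and this quantity vanishes for $n>t_l$. So $\lambda_n\to0$ by dominated convergence. On the other hand, let $n=t_l$ with $l\in\mathcal L$ large. Then $m\le l/\theta\le s_l^{l/2}$, and
\[
J_n\ge\int_{s_l^{l/2}}^{t_l^{l/2}}\frac{2\eps_l^l}{x}\,dx=l\,\eps_l^l\Lambda_l=l .
\]
Hence $\limsup_nJ_n=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
For $0<a\le1$, let $\Omega_n(a)=\{\max_{i\le n}Y_i\le an\}$. Then $\prob(\Omega_n(a))\to e^{-\lambda/a}$. Outside $\Omega_n(1)$ we have $A_n\ge m/2$ for large $n$. We claim that $A_n\ind_{\Omega_n(1)}\xrightarrow{p}0$. This is trivial if $\lambda=\infty$.

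Let $\lambda<\infty$ and $a<1$. Since $k_n\sim pm_n$ and $\ell_n\sim(1-p)m_n$, there is $\kappa\in(0,1)$ such that $k_{\lfloor an\rfloor}\le\kappa k_n$ and $\ell_{\lfloor an\rfloor}\le\kappa\ell_n$ for large $n$. On $\Omega_n(a)$, the first inequality in \eqref{eq:power} gives
\[
H^++H^-\le\frac1n\sum_{i\le n}Y_i^\kappa\ind\{|X_i|>m\}.
\]
As $\prob(Y>n)=O(1/n)$, we have $\E Y^\kappa<\infty$, so the mean of the right side tends to zero. By Lemma~\ref{lem:tail}(i), $A_n\ind_{\Omega_n(a)}\xrightarrow{p}0$. Also $\prob(\Omega_n(1)\setminus\Omega_n(a))\to e^{-\lambda}-e^{-\lambda/a}$. Letting $a\uparrow1$ proves the claim.

The limit law of $\hat\sigma_n^2$ now follows from \eqref{eq:decomp}. So does that of $T_n^*$, because $\prob(T_n^*\le t)=\E\Phi(t\hat\sigma_n/\sigma)+o(1)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:local}}

Define the nondecreasing functions
\[
h_n(t)=\sqrt m\{Q_n(p+t/\sqrt m)-Q_n(p)\},\qquad g_n(t)=\sqrt m\{Q(p+t/\sqrt m)-Q(p)\}.
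\]
With $B$ as in Lemma~\ref{lem:decomp}, we have $Z^*=h_n(W_0)$, where $W_0=\sqrt m(B-p)\xrightarrow{d}\Ncal(0,p(1-p))$. Therefore
\[
\prob_n(Z^*<h_n(t))\le\prob(W_0\le t)\le\prob_n(Z^*\le h_n(t)).
\]
By hypothesis, $\sup_x|\prob_n(Z^*\le x)-\Phi(x/s)|\xrightarrow{p}0$. It follows that $h_n(t)\xrightarrow{p}ct$ for every $t$, where $c=s/\sqrt{p(1-p)}$.

Write $Q_n=Q\circ V_n$ as in Lemma~\ref{lem:local}. We have $\sup_u|V_n(u)-u|=O_p(n^{-1/2})=o_p(m^{-1/2})$. So for each $\eps>0$, with probability tending to one, $Q_n(u-\eps/\sqrt m)\le Q(u)\le Q_n(u+\eps/\sqrt m)$ at $u=p$ and at $u=p+t/\sqrt m$. On this event,
\[
h_n(t-\eps)-h_n(\eps)\le g_n(t)\le h_n(t+\eps)-h_n(-\eps).
\]
Since $g_n$ is deterministic, $g_n(t)\to ct$. By monotonicity the convergence is uniform on compact sets.

For small $v\ne0$, let $n$ be the first index with $m_nv^2\ge1$, and put $t=v\sqrt{m_n}$. Then $n\to\infty$ as $v\to0$, and $1\le|t|\le C$ because $m_{n+1}=O(m_n)$. Thus $\{Q(p+v)-Q(p)\}/v=g_n(t)/t\to c$. So $Q'(p)=c\in(0,\infty)$. Inverting by means of $Q(u)\le x\iff u\le F(x)$, we get $F(\mu)=p$ and $F'(\mu)=1/c$. Hence $\sigma=s$. \qed

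\section{Proof of Theorem~\ref{thm:markov}}

We use two standard results. The first is the strong law for regenerative sequences: $n^{-1}\sum_{i\le n}\psi(X_i)\to\int\psi\,dF$ almost surely, for every $F$-integrable $\psi$. The second is a maximal inequality \citep[Theorems 2.6.7 and 2.14.1]{VW}. If $\mathcal G$ is a countable VC-subgraph class with envelope $\bar g$, and $B_1,B_2,\dots$ are i.i.d., then
\begin{equation}\label{eq:vc}
\E\sup_{g\in\mathcal G}\Bigl|\sum_{j\le N}\{g(B_j)-\E g(B_1)\}\Bigr|^2\le CN\,\E\bar g(B_1)^2,
\end{equation}
where $C$ depends only on the VC index. Applying such bounds to regeneration blocks is a known technique \citep{Levental,BP}. We prove the version that we need.

\begin{lemma}\label{lem:gc}
Let $e_n=\sup_x|\bar F(x)-F(x)|$. If $\E\tau^2<\infty$, then $e_n=O_p(n^{-1/2})$. If $\E\tau^q<\infty$ with $1<q<2$, then $e_n=o(n^{1/q-1})$ almost surely.
\end{lemma}

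\begin{proof}
Let $\Sigma_N=\sup_x|\sum_{j\le N}\{\nu_j(x)-\E\nu(x)\}|$. By right-continuity, the supremum may be taken over rational $x$. The block functions $\nu(x)\ind\{\tau\le a\}$ increase with $x$, so their subgraphs are nested. They form a VC-subgraph class of index at most two, with envelope $\tau\ind\{\tau\le a\}$.

Split each centred summand according to whether $\tau_j\le a$. The supremum norms of the two resulting sums are submartingales in $N$. The first is controlled by \eqref{eq:vc}, and the second has mean at most $2N\E[\tau;\tau>a]$. By Doob's inequality,
\[
\prob\Bigl(\max_{N\le n}\Sigma_N>2z\Bigr)\le\frac{Cn}{z^2}\E[\tau^2;\tau\le a]+\frac{2n}z\E[\tau;\tau>a].
\]
If $\E\tau^2<\infty$, take $a=\infty$ to get $\max_{N\le n}\Sigma_N=O_p(\sqrt n)$. If $1<q<2$, take $n=2^s$, $a=2^{s/q}$ and $z=\eps a$. The bounds are summable over $s$, because
\[
\sum_{s\ge0}2^{s(1-2/q)}\tau^2\ind\{\tau\le2^{s/q}\}+\sum_{s\ge0}2^{s(1-1/q)}\tau\ind\{\tau>2^{s/q}\}\le C_q\tau^q .
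\]
So $\max_{N\le n}\Sigma_N=o(n^{1/q})$ almost surely.

Finally, $\nu_j(x)-\tau_jF(x)=\{\nu_j(x)-\E\nu(x)\}-F(x)(\tau_j-\E\tau)$, and $\tau_j=\lim_{x\to\infty}\nu_j(x)$. Allowing for the initial segment and the last incomplete block, we get
\[
ne_n\le2\max_{N\le n}\Sigma_N+\rho_0+\max_{j\le n+1}\tau_j .
\]
The last term is $o(n^{1/q})$ almost surely whenever $\E\tau^q<\infty$, including for $q=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
In part (ii) put $q=2/(2-\gamma)$, so that $2-2/q=\gamma$. By Lemma~\ref{lem:gc}, $\sqrt m\,e_n\to0$. This holds in probability in the first case of (i), and almost surely in all other cases. For $u$ near $p$ and small $e_n$ we have $Q(u-e_n)\le Q_n(u)\le Q(u+e_n)$. Since $Q'(p)=1/f$, it follows that $\hat\mu_n\to\mu$ and $\Delta_{n,m_n}\to0$ in the same sense.

So Lemma~\ref{lem:decomp} applies. Consistency of $\hat\sigma_n^2$ and the limit $K_n\to0$ are each equivalent to $A_n\to0$, in the relevant mode. The argument with $\chi_n$ in the proof of Theorem~\ref{thm:weak} does not use independence. It shows that $T_n^*\xrightarrow{d}\Ncal(0,1)$ is equivalent to weak consistency. It remains to decide when $A_n\to0$.

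(i) In the proof of Theorem~\ref{thm:strong}, the step from $\E Y<\infty$ to $A_n\to0$ almost surely used only the strong law. It therefore applies here.

(ii) Let $\zeta_n=\max_{i\le n}|X_i|$. Let $\xi_0$ be the largest absolute value up to time $\rho_0$, or zero if $\rho_0=0$. Put $c=1/(2\E\tau)$. Almost surely, for all large $n$,
\begin{equation}\label{eq:sandwich}
\max_{1\le j\le cn}\xi_j\le\zeta_n\le\max_{0\le j\le n}\xi_j .
\end{equation}
For every fixed $\eps>0$ we also have
\begin{equation}\label{eq:L}
L(n^{\eps m})\sim\eps m/\gamma\asymp n^\gamma .
\end{equation}

\emph{Necessity.} By \eqref{eq:L}, there is a constant $C$ such that, for large $n$, $L(\zeta_n)>Cn^\gamma$ implies $\zeta_n>n^{m/2}$. By Lemma~\ref{lem:tail}(ii), this implies $A_n\ge m/2$. If $\E[L(\xi)^{1/\gamma}]=\infty$, the second Borel--Cantelli lemma gives $\limsup_jL(\xi_j)/j^\gamma=\infty$ almost surely. By \eqref{eq:sandwich}, $A_n\ge m/2$ infinitely often. Next, if $A_n\xrightarrow{p}0$, then \eqref{eq:sandwich} gives $\prob(\max_{1\le j\le cn}L(\xi_j)>Cn^\gamma)\to0$. Hence $n\prob(L(\xi)>Cn^\gamma)\to0$, which is equivalent to the stated tail condition.

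\emph{Sufficiency.} The moment condition gives $\max_{j\le n}L(\xi_j)=o(n^\gamma)$ almost surely, and the tail condition gives this in probability. Fix $\eps\in(0,\theta\gamma^2/4)$. By \eqref{eq:sandwich} and \eqref{eq:L}, the event $\{\zeta_n\le n^{\eps m}\}$ holds for all large $n$ almost surely in the first case. It has probability tending to one in the second.

Since $1/\gamma>1$, either condition implies $\E\log^+\xi<\infty$. As $1-1/q=\gamma/2$, H\"older's inequality gives
\[
\E\tau\int(\log^+|x|)^{\gamma/2}dF(x)\le\E[\tau(\log^+\xi)^{\gamma/2}]\le(\E\tau^q)^{1/q}(\E\log^+\xi)^{\gamma/2}<\infty .
\]
On $\{\zeta_n\le n^{\eps m}\}$, split the observations according to whether $|X_i|\le e^m$. Using $k,\ell\ge\theta m$, we obtain
\[
H^++H^-\le\frac{e^{2/\theta}}n\sum_{i\le n}\ind\{|X_i|>m\}+\frac{n^{2\eps/\theta}}{m^{\gamma/2}}\cdot\frac1n\sum_{i\le n}(\log^+|X_i|)^{\gamma/2}.
\]
The right side tends to zero almost surely, by the strong law and because $2\eps/\theta<\gamma^2/2$. Lemma~\ref{lem:tail}(i) gives $A_n\to0$ in the required mode.
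\end{proof}

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Let $\psi=L^{1/\gamma}$ in (i), and let $\psi(x)=\exp(2\sqrt{\log^+x})$ in (ii). In each case $\psi$ is nondecreasing, and direct substitution gives $\psi(n^{k_n/2})\asymp\psi(n^{\ell_n/2})\asymp n$. So there are constants $c,C>0$ such that, for large $n$,
\[
\prob(\psi(|X|)>Cn)\le\prob(Y>n)\le\prob(\psi(|X|)>cn).
\]
Hence $\E Y<\infty$ if and only if $\E\psi(|X|)<\infty$, and $\lambda_n\to0$ if and only if $t\,\prob(\psi(|X|)>t)\to0$. Theorems~\ref{thm:strong} and~\ref{thm:weak} give (i) and (ii).

For (iii), a finite $\alpha$-th moment gives $\prob(Y>n)\le n^{-\alpha\theta m_n/2}\E|X|^\alpha$, which is summable. Suppose instead that all positive moments are infinite. For each $j$, the sequence $n\prob(|X|>n^{j/2})$ is then unbounded, since otherwise $\E|X|^{1/j}<\infty$. Choose $n_1<n_2<\cdots$ with $n_j\ge j^2$ and $n_j\prob(|X|>n_j^{j/2})\ge1$. Put $m_n=j$ for $n_j\le n<n_{j+1}$, and $m_n=1$ for $n<n_1$. This sequence is strongly admissible, as $m_n\le\sqrt n$. Since $k,\ell\le m$, we have $\lambda_{n_j}\ge1$ for all $j$. By Theorem~\ref{thm:weak}, even weak consistency fails.
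\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:doeblin}]
We may assume that $\beta<1$. At each step, draw the next state from $\pi$ with probability $\beta$, and otherwise from $(P(x,\cdot)-\beta\pi)/(1-\beta)$. Start a new block at each draw from $\pi$. Then Assumption~\ref{as:regen} holds with a geometric $\tau$, and the first entry of a block has law $F$. The expected number of entries of a block with absolute value above $x$ is $\E\tau\cdot\pi\{|r|>x\}$. Therefore
\[
\pi\{|r|>x\}\le\prob(\xi>x)\le\beta^{-1}\pi\{|r|>x\},
\]
and Theorem~\ref{thm:markov}(ii) gives the result.
\end{proof}

\end{document}
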